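# Self-Seeding: Group Network Inference Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether given nodes share the same membership profile is a basic problem of local network inference. The SIMPLE-RC test of Fan, Fan, Lv and Yang (2022) treats a group of nodes when the relevant eigenvalues exceed the noise level by a diverging factor. We show that no eigenvalue needs to exceed the noise level, and we determine what replaces that requirement. A group of $m$ nodes can serve as its own set of seeds. It can then be tested even when the other $n$ nodes form a network that is contiguous to an Erdős–Rényi graph. We attach an integer $r$, the seed order, to each mixed membership model and group. Throughout the interior of the undetectable phase, at every density from bounded degree upward, a membership spread $\rho$ is detectable if and only if $\rho^4m^{2r+1}/n^{2r}\to\infty$. A sublinear critical group size is therefore one of $n^{2/3},n^{4/5},n^{6/7},\dots$. All of these occur, and the first is generic. The boundary is attained by a single polynomial-time test that needs no model parameters and is valid in finite samples. The lower bound rests on new graded estimates for posterior overlaps.

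*Keywords:* local network inference, group testing, Kesten–Stigum threshold, detection boundary, cavity method.

## 1. Introduction

Inference for networks includes global problems, such as detecting or recovering communities [1, 6, 13], and local problems, which concern nodes chosen in advance. Fan, Fan, Han and Lv [11] introduced the SIMPLE test for equality of two membership profiles; see also [9]. Fan, Fan, Lv and Yang [12] extended it to groups by random coupling. Their group test requires the average degree to be much larger than $(\log n)^8$, and the group to be much smaller than the square root of that degree. Its power comes from eigenvalues that exceed the noise level by a factor larger than $\log n$. Eigenvalues below the noise level are allowed but discarded. They observed that local inference may need less of the spectrum than global inference does. This paper asks how much less.

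A natural guess is that at least one informative eigenvalue must lie above the noise. In the two-community block model below the Kesten–Stigum threshold, memberships cannot be estimated better than by chance [16]. Revealing a vanishing fraction of them does not help [14]. There seems to be no direction along which the group could be compared.

The guess is wrong, because the null hypothesis says that the nodes of the group are alike. Half of them can therefore act as seeds. Edges to the seeds give a score whose squared correlation with one direction of the membership space is of order $m/n$. Products of $j$ such scores reach further directions, with squared correlation of order $(m/n)^j$. These scores are useless for classifying a single node. But the other half of the group supplies order $m$ replicates, so a squared correlation much larger than $m^{-1/2}$ is enough.

Our main result is that nothing improves on this mechanism. Let $\rho$ measure the spread of the memberships in the group. Let $r$ be the least number of seeds needed to reach a direction in which the group varies. In the undetectable phase, consistent testing is possible if and only if

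$$
m\rho^4\,(m/n)^{2r}\to\infty. \tag{1}
$$

The statement holds model by model, for any fixed number of communities and any nondegenerate membership distribution. The impossibility part covers all tests, including those that know the model and have unlimited computation. To our knowledge, this is the first characterization of local inference in the phase where global inference fails.

Section 2 sets up the model. Section 3 presents the test and the detection boundary, including non-sharp and degree-corrected nulls. Section 4 outlines the proofs and discusses related work. Complete proofs are in the Supplementary Material.

## 2. Model setting

The nodes consist of a background $\mathcal B$ of size $n$ and a given group $\mathcal M$ of size $m\le n$. Each node $u$ has a membership vector $\pi_u$ in the probability simplex of $\mathbb R^K$, with $K$ fixed. Given the memberships, the edges $X_{uv}$ are independent Bernoulli variables with means

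$$
H(\pi_u,\pi_v)=\theta+\frac{\sigma}{\sqrt n}\,\pi_u^TA\pi_v,\qquad \sigma^2=\theta(1-\theta). \tag{2}
$$

Here $\theta$ may depend on $n$, and $A$ is a fixed symmetric matrix. This is the mixed membership model [2], scaled so that the signal and the noise have the same order.

Background memberships are i.i.d. from a law $F$ with mean $\pi_{\mathcal B}$ and covariance $\Sigma$. We normalize $\pi_{\mathcal B}^TA\pi_{\mathcal B}=0$, so that $\theta$ is the background density. Independently, the group memberships are

$$
\pi_i=\pi_{\mathcal M}+\rho(\pi_i^*-\pi_{\mathcal M}),\qquad 0\le\rho\le1,
$$

where the $\pi_i^*$ are i.i.d. from a law $G$ with mean $\pi_{\mathcal M}$. Write $P_\rho$ for the law of the network. We test $H_0:\rho=0$ against $H_a:\rho=\rho_n$.

**Condition 1.** For some constant $c_0>0$:

- (i) (Density) $c_0/n\le\theta\le1/2$.
- (ii) (Mean matrix) $H\ge c_0\theta$ on the simplex.
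- (iii) (Memberships) $\Sigma$ has rank $K-1$.

We call the model *regular* if $A\pi_{\mathcal B}=0$, meaning that the expected number of background neighbors does not depend on the membership. In that case, whiten $\pi-\pi_{\mathcal B}$, diagonalize, and discard null directions. This gives an affine function $x=x(\pi)\in\mathbb R^p$ with

$$
E_Fx=0,\qquad E_Fxx^T=I,\qquad \pi_u^TA\pi_v=x_u^T\Lambda x_v, \tag{3}
$$

where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ is invertible. The informative eigenvalues of the background mean matrix are asymptotic to $\lambda_k\sigma\sqrt n$. Thus $|\lambda_k|=1$ is the Kesten–Stigum threshold, while [12] needs $|\lambda_k|\gg\log n$. We put $\mu=x(\pi_{\mathcal M})$.

Throughout, $\epsilon=m/n$ and $\epsilon^\infty=0$. The positive constants $c,C$ may change between lines and do not depend on $n,m,\rho$. Bounds involving them hold for all large $n$. We write $x(l)$ for the $l$th coordinate of $x$.

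## 3. Self-seeding for group network inference

### 3.1 The seed order

A *seeded tree* is a finite rooted plane tree in which some leaves are marked as seeds. A lone root counts as a leaf. To each seeded tree $T$ we attach a vector $\phi_T\in\mathbb R^K$. If $T$ is a single seed, set $\phi_T=A\pi_{\mathcal M}$. Otherwise let $T_1,\dots,T_s$, with $s\ge0$, be the subtrees of the root, and set

$$
\phi_T=E_F\Big[A\pi\prod_{j=1}^s\pi^T\phi_{T_j}\Big]. \tag{4}
$$

**Definition 1.** The *seed order* $r$ is the least number of seeds in a tree $T$ with $\mathrm{Var}_G(\pi^T\phi_T)>0$. If there is no such tree, $r=\infty$.

In a regular model an unmarked leaf makes $\phi_T$ vanish, so $r\ge1$. Paths ending in one seed give the functions $x^T\Lambda^j\mu$, $j\ge1$. These span all linear functions of $x$ when the $\lambda_k$ are distinct and no coordinate of $\mu$ is zero. In this generic case, $r=1$ whenever $A\pi$ is nonconstant under $G$.

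### 3.2 Test statistic without degree heterogeneity

Fix a seeded tree $T$ with $t$ vertices. Independently of $X$, assign disjoint blocks of nodes $N_v$ to its vertices. A seed receives $\lfloor m/(2t)\rfloor$ group nodes, and any other vertex receives $\lfloor n/(2t)\rfloor$ background nodes. Let $\hat\theta$ be the edge density among the unassigned background nodes. Working from the leaves to the root, define

$$
s_v(a)=\prod_{u\text{ child of }v}\ \sum_{b\in N_u}(X_{ab}-\hat\theta)\,s_u(b),\qquad a\in N_v, \tag{5}
$$

where an empty product is $1$. The *score* $s$ is the vector obtained at the root.

Following [12], couple the unassigned group nodes at random into a set $\mathcal P$ of disjoint pairs. With $D^{ij}_a=X_{ia}-X_{ja}$, let

$$
U=\sum_{\{i,j\}\in\mathcal P}\sum_{a\ne b}s_as_bD^{ij}_aD^{ij}_b,\qquad
V=2\sum_{\{i,j\}\in\mathcal P}\sum_{a\ne b}\big(s_as_bD^{ij}_aD^{ij}_b\big)^2. \tag{6}
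$$

Put $\alpha_T=16^{-t}\alpha$. The *self-seeded test* rejects if $U>\sqrt{V/\alpha_T}$ for some tree with $t\le\log n$. There are at most $8^t$ seeded trees with $t$ vertices, so the test runs in polynomial time. It uses none of $K,A,F,G,\theta,r$.

**Theorem 1.** *Consider any network with independent edges in which $EX_{ia}=EX_{ja}$ for all $i,j\in\mathcal M$ and $a\notin\{i,j\}$. For all $n$ and $m$, the self-seeded test rejects with probability at most $\alpha$.*

No assumption is made on rank, sparsity, eigenvalues or background degrees. The proof also shows that random sign flips of the $D^{ij}_a$ give exact conditional p-values, which can replace the conservative threshold.

**Theorem 2.** *Assume Condition 1.*

*(i) If $r<\infty$ and (1) holds, the power of the self-seeded test tends to one.*

*(ii) Let $s$ be a unit vector indexed by $\mathcal B$ and computed from the background network, and put $h=n^{-1/2}\sum_as_aA\pi_a$. Suppose that $\mathrm{Var}_G(\pi^Th)\ge c$ with probability tending to one. If the whole group is coupled, the test $U>\sqrt{V/\alpha}$ has level $\alpha$. Its power tends to one when $m\rho^4\to\infty$.*

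Part (i) has no threshold on the eigenvalues. Part (ii) says that any weakly recoverable direction behaves as if $r=0$.

### 3.3 The detection boundary

**Condition 2** (Undetectable phase).

- (i) The model is regular.
- (ii) $\|\Lambda\|<1$.
- (iii) For some $\eta>0$, consider the network with edge probabilities (2) on $\lceil(1+\eta)n\rceil$ background nodes. Its Kullback–Leibler divergence from the Erdős–Rényi graph with density $\theta$ is $o(n)$.

Part (iii) places the model strictly below its information-theoretic threshold, which may be smaller than the Kesten–Stigum threshold [4, 7]. We do not need to know where that threshold lies. The usual second moment bound gives an explicit sufficient condition.

**Proposition 1.** *In a regular model, let $\kappa$ be the maximum of $\|x\|$ on the support of $F$. If $\kappa^2\|\Lambda\|<1$, then Condition 2 holds and the background is contiguous to the Erdős–Rényi graph.*

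The next theorem is our main technical result.

**Theorem 3.** *Assume Condition 1.*

*(i) For all $m\le n$, we have $\mathrm{KL}(P_\rho\|P_0)\le C(m\rho^4+\epsilon)$.*

*(ii) If Condition 2 also holds, then for all $m\le cn$,*

$$
\mathrm{KL}(P_\rho\|P_0)\le C\big(m\rho^4\epsilon^{2r}+\epsilon\big).
$$

Call a test consistent if the sum of its two error probabilities tends to zero.

**Corollary 1.** *Assume Condition 1 and $m=o(n)$. Assume also that Condition 2 holds or that $r=0$.*

*(i) A consistent test of $H_0$ against $H_a$ exists if and only if (1) holds. If the left side of (1) tends to zero, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

*(ii) (Non-sharp nulls.) Let $0\le c_{1n}<c_{2n}\le1$ with $\limsup c_{1n}/c_{2n}<1$, and let $A,F,G,\theta$ be known. A consistent test of $\rho\le c_{1n}$ against $\rho\ge c_{2n}$ exists if and only if $mc_{2n}^4\epsilon^{2r}\to\infty$.*

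For fixed $\rho>0$ and finite $r$, the critical group size is thus $n^{2r/(2r+1)}$.

**Example 1** (Every exponent occurs). Let $F$ be uniform on the $K$ pure profiles, and let $A=\lambda(KI-\mathbf 1\mathbf 1^T)$ with $\lambda\ne0$. Then $\Lambda=\lambda I$ and $\kappa^2=K-1$. Up to constants, (4) multiplies vectors coordinatewise and centers the result. Hence

$$
r=\min\Big\{j\ge1:\ \sum_k\pi(k)\,\pi_{\mathcal M}(k)^j\text{ is nonconstant under }G\Big\}.
$$

Take $\pi_{\mathcal M}$ with distinct positive entries, and let $G$ be uniform on $\pi_{\mathcal M}\pm z$. For each $1\le j\le K-1$, the Vandermonde determinant lets us choose a small $z$ orthogonal to the coordinatewise powers $0,\dots,j-1$ of $\pi_{\mathcal M}$, but not to the $j$th. Then $r=j$.

**Example 2** (Two communities). Take $K=2$ in Example 1, with $G$ nondegenerate and $m=o(n)$. Here $\kappa=1$, so Condition 2 holds up to the Kesten–Stigum threshold.

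| Signal | Group mean | A consistent test exists if and only if |
|---|---|---|
| $\lambda^2>1$ | any | $m\rho^4\to\infty$ |
| $\lambda^2<1$ | $\pi_{\mathcal M}\ne(\frac12,\frac12)$ | $m^3\rho^4/n^2\to\infty$ |
| $\lambda^2<1$ | $\pi_{\mathcal M}=(\frac12,\frac12)$ | never |

The last two rows hold at every density. The first row is stated for constant $n\theta$. There one can compute signs $\hat x_a$ with $|n^{-1}\sum_a\hat x_ax_a|\ge c$ with probability tending to one [15, 17], and Theorems 2(ii) and 3(i) apply. So below the threshold, a group split $70{:}30$ between the communities can be recognized as mixed once $m\gg n^{2/3}$. A group split $50{:}50$ cannot be recognized at any sublinear size.

### 3.4 Test statistic under degree heterogeneity

The detected signal is not a disguised difference in degrees. In the degree-corrected model of [12], equal memberships make the rows of the group proportional rather than equal. Consider this larger null hypothesis, with an arbitrary background. Suppose that a number $\bar h\ge1/n$ is known to bound the edge probabilities at group nodes.

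Split the root block into halves $N_1,N_2$. Choose disjoint sets $N_1',N_2'$ of unassigned background nodes, each of size $n'=\lfloor n/5\rfloor$. Define

$$
\Delta_k^{ij}=\sum_{a\in N_k}\sum_{b\in N_k'}s_a(X_{ia}X_{jb}-X_{ja}X_{ib}),\qquad
\widetilde U=\sum_{\{i,j\}\in\mathcal P}\Delta_1^{ij}\Delta_2^{ij}.
$$

Reject if $\widetilde U>6n^2\bar h^3\|s\|^2\sqrt{m/\alpha_T}$ for some tree with $t\le\log n$.

**Theorem 4.** *This test has level $\alpha$ under the degree-corrected null for all $n$ and $m$. In a regular model (2) satisfying Condition 1, with $\bar h\le C\theta$, its power tends to one under (1).*

Enlarging the null in this way therefore leaves the boundary in the undetectable phase unchanged.

## 4. Roadmap of proofs and related works

The upper bounds follow the mean of (5) up the tree. The lower bound is harder, because the usual comparison with an Erdős–Rényi graph fails. Once $m\gg\sqrt n$, the null itself is typically distinguishable from that graph through the number of edges inside $\mathcal M$. We must compare two mixtures that are both far from a product law. There are three steps.

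First, we embed the edges at the group in a denser graph whose law does not depend on $\rho$. Under the null, the observed edges are an independent thinning of this graph. The chain rule then bounds the divergence by squared posterior overlaps in the directions where the group varies.

Second, we bound these overlaps by removing one node at a time. In sparse graphs the posterior normalizing constant is not close to one on the rare events that carry the information. Lemma 2 controls its reciprocal as a quadratic form. The loss is $C^s$ on terms of degree $s$, and a factor arbitrarily close to one on the main linear term.

Third, we grade each direction by the number of seeds needed to reach it. The overlap inequalities are triangular in this grading. Condition 2(ii) makes their linear part contract, and Condition 2(iii) supplies a qualitative starting bound. Induction then shows that a direction of grade $j\le r$ has overlap $O(\epsilon^j+n^{-1/2})$.

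Several ingredients have precedents. Improving a qualitative overlap bound by the cavity method goes back to Talagrand [19]. El Alaoui, Krzakala and Jordan [10] used it to obtain overlaps of order $n^{-1/2}$ throughout the undetectable phase of the spiked Wigner model, without seeds. Lemma 3 adapts an idea of Mossel, Sly and Sohn [18], who derive strong overlap concentration below the recovery threshold in sparse models.

The single-seed statistic is essentially a degree-variance test inside the group, like the $\chi^2$ test of Cammarata and Ke [6]. Separate blocks for tree vertices are a form of color-coding [3], and (4) resembles the description of color refinement by tree counts [8]. The seed order plays a role similar to the information exponent of [5].

We do not identify the limiting power on the boundary. The lower bound in Theorem 3(ii) does not cover models in which some directions are recoverable while the group varies only in others. In Theorem 4, degree heterogeneity is allowed under the null, but power is proved only under (2).

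---

# Supplementary Material

## A. Proofs of Theorems 1, 2 and 4

### A.1 Proof of Theorem 1

The score uses no edge at a coupled node. Under the null, the differences $D^{ij}_a$ are independent and symmetric. Given the score and all $|D^{ij}_a|$, the nonzero differences are therefore independent fair signs. So $U$ has conditional mean $0$ and conditional variance $V$. By Chebyshev's inequality, the tree $T$ rejects with probability at most $\alpha_T$. Finally, $\sum_T\alpha_T\le\alpha\sum_{t\ge1}2^{-t}=\alpha$. ∎

### A.2 Proof of Theorem 2

We first analyze (6) for an arbitrary score, and then compute the signal carried by (5).

**Lemma 1.** *Suppose that $s$ uses no edge at a coupled node, $\|s\|=O_P(1)$, and $|\mathcal P|\asymp m$. With $h=n^{-1/2}\sum_as_aA\pi_a$,*

$$
\sigma^{-2}U=2|\mathcal P|\rho^2\{\mathrm{Var}_G(\pi^Th)+O_P(n^{-1})\}+O_P(\sqrt m),\qquad \sigma^{-4}V=O_P(m).
$$

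*Proof.* Condition on $s$ and on the memberships of the uncoupled nodes. The pairs then contribute i.i.d. terms. Given also $\pi_i$ and $\pi_j$, the variables $D^{ij}_a/\sigma$ are independent and have bounded second moments. Their means are

$$
\delta_a=n^{-1/2}(\pi_i-\pi_j)^TA\pi_a=O(\rho n^{-1/2}).
$$

The contribution of the pair to $\sigma^{-2}U$ has mean $\{(\pi_i-\pi_j)^Th\}^2-\sum_as_a^2\delta_a^2$. Since $\|\delta\|\le C$, its constant, linear and quadratic parts in the centered variables each have second moment at most $C\|s\|^4$. Its contribution to $\sigma^{-4}V$ has mean at most $C\|s\|^4$. Average over $\pi_i,\pi_j$ and apply the inequalities of Chebyshev and Markov. ∎

Lemma 1 and Section A.1 prove part (ii).

For part (i), fix a tree attaining $r$. By (1), $m\to\infty$ and $n\epsilon^r\to\infty$. The test is invariant under scaling of $s$. We may thus divide each factor $X_{ab}-\hat\theta$ in (5) by $\sigma$, and multiply each $s_v$ by $|N_v|^{-1/2}$.

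Let $\zeta=\sqrt n(\hat\theta-\theta)/\sigma$. It is the sum of a bounded, centered $U$-statistic in the memberships and an edge noise term of variance $O(1/n)$. So $\zeta=O_P(n^{-1/2})$, and it is independent of all assigned nodes. For a vertex $v$ with subtree $T_v$, put

$$
h_v=n^{-1/2}\sum_{a\in N_v}s_v(a)(A\pi_a-\zeta\mathbf 1),\qquad b_v=\prod_{u\in T_v}(|N_u|/n)^{1/2}.
$$

If $T_v$ has $j$ seeds, then $b_v\asymp\epsilon^{j/2}\gg n^{-1/2}$. We claim that

$$
\|s_v\|=O_P(1),\qquad h_v=b_v\{\phi_{T_v}+o_P(1)\}. \tag{A.1}
$$

For a seed, this is the law of large numbers. For any other $v$, condition on $\zeta$ and on the memberships and scores of its descendants. For a child $u$, let

$$
y_u(a)=\sigma^{-1}\sum_{b\in N_u}(X_{ab}-\hat\theta)s_u(b).
$$

The vectors $(\pi_a,(y_u(a))_u)$, $a\in N_v$, are i.i.d. Given $\pi_a$, the $y_u(a)$ are independent, with means $\pi_a^Th_u$ and variances at most $C\|s_u\|^2$. Hence $\|s_v\|=O_P(1)$ and

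$$
h_v=(|N_v|/n)^{1/2}\Big\{E_F\Big[(A\pi-\zeta\mathbf 1)\prod_u\pi^Th_u\Big]+O_P(n^{-1/2})\Big\}.
$$

Induction and (4) give (A.1).

At the root, $h_v$ differs from the vector $h$ of Lemma 1 by a multiple of $\mathbf 1$, which does not affect $\mathrm{Var}_G(\pi^Th)$. Thus, for a deterministic $a_n\asymp m\epsilon^r$ that does not depend on $\rho$,

$$
\sigma^{-2}U=a_n\rho^2\{1+o_P(1)\}+O_P(\sqrt m),\qquad \sigma^{-2}\sqrt V=O_P(\sqrt m). \tag{A.2}
$$

Under (1) the first term dominates, while $\alpha_T$ is fixed. ∎

### A.3 Proof of Theorem 4

Condition on the score and the memberships. Write $\Delta_k^{ij}=S_iT_j-S_jT_i$, where $S_i=\sum_{a\in N_k}s_aX_{ia}$ and $T_i=\sum_{b\in N_k'}X_{ib}$. These four sums are independent. We have

$$
\mathrm{Var}\,S_i\le\bar h\|s\|^2,\qquad (ES_i)^2\le n\bar h^2\|s\|^2,\qquad \mathrm{Var}\,T_i\le ET_i\le n\bar h.
$$

Since $n\bar h\ge1$, it follows that $\mathrm{Var}\,\Delta_k^{ij}\le v:=6n^2\bar h^3\|s\|^2$.

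Under the null, proportional rows give $E\Delta_k^{ij}=0$. All the $\Delta_k^{ij}$ are independent, so $\widetilde U$ is centered with variance at most $mv^2$. The level follows as in Section A.1.

Under (2), regularity gives $n^{-1/2}\sum_{b\in N_k'}A\pi_b=O_P(1)$. Therefore, uniformly over the pairs,

$$
ET_j=n'\theta\{1+o_P(1)\},\qquad ET_i-ET_j=O_P(\sigma\rho).
$$

The proof of (A.1) applies to each half of the root block. With $b$ the value of $b_v$ at the root,

$$
E\Delta_k^{ij}=(ES_i-ES_j)ET_j-ES_j(ET_i-ET_j)=\tfrac12\sigma\theta n'b\,\{(\pi_i-\pi_j)^T\phi_T+o_P(\rho)\}.
$$

The second moment of $\Delta_k^{ij}$ is $O_P(n^2\theta^3)$, as is $v$. Summing over the independent pairs gives, for a positive deterministic $a_n'\asymp m\epsilon^r$,

$$
\widetilde U/(n^2\theta^3)=a_n'\rho^2\{1+o_P(1)\}+O_P(\sqrt m).
$$

On the same scale the threshold is $O_P(\sqrt m)$. ∎

## B. Graded bounds on posterior overlaps

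We assume Conditions 1 and 2 in this section.

### B.1 The grading

In the coordinates (3), $\pi^T\phi_T=x^Tu_T$. Here $u_T=\Lambda\mu$ for a seed, and $u_T=\Lambda E_F[x\prod_jx^Tu_{T_j}]$ otherwise. Let $\mathcal V_j$ be the span of the $u_T$ over trees with at most $j$ seeds.

Adding a new root above $T$ multiplies $u_T$ by $\Lambda$. So $\mathcal V_j$ is invariant under $\Lambda$, and hence under $\Lambda^{-1}$. After a rotation within the eigenspaces of $\Lambda$, each $\mathcal V_j$ is spanned by coordinate vectors $e_l$. Define the *grade* $w(l)=\min\{j:e_l\in\mathcal V_j\}\in\{1,2,\dots,\infty\}$. Then

$$
\begin{aligned}
\mu(l)&=0&&\text{unless }w(l)=1,\\
x_i(l)-\mu(l)&=0\quad(i\in\mathcal M)&&\text{unless }w(l)\ge r,\\
E_F[x(k)x(l_1)\cdots x(l_s)]&=0&&\text{unless }\textstyle\sum_iw(l_i)\ge w(k).
\end{aligned} \tag{B.1}
$$

The first two lines follow from the definitions. For the third, multilinearity shows that $E_F[x\,x(l_1)\cdots x(l_s)]\in\mathcal V_j$ whenever $j=\sum_iw(l_i)$ is finite.

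### B.2 An enlarged experiment

Let $H_e$ be the edge probability of a pair $e$. Let $H_e^0$ be its value when every group membership is replaced by $\pi_{\mathcal M}$. Choose a bounded $\Gamma>1$ such that

$$
\Gamma\min H-\max H\ge c\theta,\qquad \Gamma\max H\le1-c.
$$

If $n\theta$ exceeds a large constant, then $H/\theta\in[0.9,1.1]$ and $\Gamma=3/2$ works. Otherwise $\theta=O(1/n)$, and a large constant $\Gamma$ works.

For each pair $e$ meeting $\mathcal M$, draw $Y_e\in\{0,1,2\}$ with respective probabilities

$$
1-\Gamma H_e^0,\qquad H_e,\qquad \Gamma H_e^0-H_e.
$$

Then $X_e=1\{Y_e=1\}$ has the correct law. Call $1\{Y_e\ne0\}$ the *shadow* of $e$, and call a nonzero value of $Y_e$ its *color*.

Number the group nodes $1,\dots,m$. Let $\mathcal G_t$ consist of the background network, all shadows, and the colors of pairs inside $\mathcal B\cup\{1,\dots,t\}$. The law of $\mathcal G_0$ does not depend on $\rho$. When $\rho=0$, the colors are i.i.d. given $\mathcal G_0$, and equal $1$ with probability $1/\Gamma$.

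Fix $t$ and $\rho$. All bounds below are uniform in both. Define a reference law $Q$ under which the observations at different pairs are independent. It is obtained by setting $H_e=H_e^0=\theta$ if $e$ meets $\mathcal B$, and $H_e=H_e^0=H(\pi_{\mathcal M},\pi_{\mathcal M})$ otherwise.

Put $x_u^0=Ex_u$ and $x_u^1=x_u-x_u^0$. Given the memberships, the observation at $\{u,v\}$ has $Q$-density $1+g_{uv}$, where

$$
g_{uv}=\frac1{\sqrt n}\sum_{l}\sum_{\alpha,\beta\in\{0,1\}}\omega_{uv}^{l\alpha\beta}\,x_u^\alpha(l)\,x_v^\beta(l),\qquad c\le1+g_{uv}\le C. \tag{B.2}
$$

Each $\omega$ is a function of that observation, with $E_Q\omega=0$ and $E_Q\omega^2\le C$. Indeed, each outcome probability differs from its reference value by a bounded combination of the terms $\sigma n^{-1/2}x_u^\alpha(l)x_v^\beta(l)$. Moreover, both values are of order $\theta$ or both are of order $1$.

For $u,v\in\mathcal B$, we have $g_{uv}=n^{-1/2}W_{uv}x_u^T\Lambda x_v$ with $W_{uv}=(X_{uv}-\theta)/\sigma$. For $u,v\in\mathcal M$, $g_{uv}$ is a multiple of $x_u^T\Lambda x_v-\mu^T\Lambda\mu$.

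Let $\langle\cdot\rangle$ denote the average over two independent samples $x,x'$ from the posterior given $\mathcal G_t$. Let $\langle\cdot\rangle_v$ be the same average with the observations at node $v$ removed. Define the overlaps

$$
R_l=\frac1n\sum_u\sum_{\alpha}x_u^\alpha(l)\,x_u'^{\alpha}(l)=R_l^{\mathcal B}+R_l^{\mathcal M}+\epsilon\mu(l)^2,\qquad \Omega_j=\max_{w(l)\ge j}|R_l|.
$$

Here $R_l^{\mathcal B}$ and $R_l^{\mathcal M}$ collect the terms with $\alpha=1$ from $\mathcal B$ and $\mathcal M$, and an empty maximum is $0$. Also let $\mathbf R=n^{-1}\sum_{a\in\mathcal B}x_ax_a'^T$. A superscript $(v)$ deletes the terms of node $v$. All overlaps are bounded by $C$.

Call $\Psi(x,x')$ a *positive kernel* if it is a finite sum of terms $\Phi(x)\Phi(x')$. Sums and products of positive kernels are positive, and $\langle\Psi\rangle\ge0$. Each $R_l$ is positive, as is each of its summands. If a positive $\Psi$ does not involve node $v$, Jensen's inequality gives

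$$
E\langle\Psi\rangle_v\le E\langle\Psi\rangle. \tag{B.3}
$$

### B.3 Removing one node

Call the observations at $v$ its *row*. For a function $f(x_v)$ and a function $\Phi$ of the other memberships, let

$$
N=E_{x_v}\Big[f(x_v)\Big\langle\Phi\prod_{u\ne v}(1+g_{uv})\Big\rangle_v\Big].
$$

Let $Z$ be the same expression with $f=\Phi=1$. Given the other observations, the row has $Q$-density $Z$. By Bayes' formula,

$$
\langle f\Phi\rangle=N/Z,\qquad E\langle f\Phi\rangle^2=E\,E_Q[N^2/Z]. \tag{B.4}
$$

Write $N=\sum_sN_s$ for the Hoeffding decomposition by degree under $Q$. Thus $N_s$ collects the products of $s$ factors $g$. For $l\in[p]^s$ and $\beta\in\{0,1\}^s$, put

$$
\mathfrak m(l,\beta)=E\Big[f(x_v)\prod_{i=1}^sx_v^{\beta_i}(l_i)\Big].
$$

Insert (B.2) and apply Cauchy–Schwarz to the resulting $(4p)^s$ terms. The component indexed by distinct nodes $u_1,\dots,u_s$ then has squared norm at most

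$$
(C/n)^s\sum_{l,\alpha,\beta}\mathfrak m(l,\beta)^2\Big\langle\Phi\prod_ix_{u_i}^{\alpha_i}(l_i)\Big\rangle_v^2 .
$$

This bound is symmetric in the $u_i$. Summing it over sets of nodes, and adding the nonnegative terms with repeated nodes, gives

$$
E_QN_s^2\le\frac{C^s}{s!}\sum_{l,\beta}\mathfrak m(l,\beta)^2\Big\langle\Phi(x)\Phi(x')\prod_{i=1}^sR^{(v)}_{l_i}\Big\rangle_v. \tag{B.5}
$$

If the expansion is restricted to certain $\beta$, or to certain nodes, the same restriction applies on the right. It remains to control the denominator in (B.4).

**Lemma 2.** *(i) Every function $N$ of the row satisfies*

$$
E_Q[N^2/Z]\le C\sum_sC^sE_QN_s^2.
$$

*This remains true when $Z$ is any average of products of densities of the form (B.2).*

*(ii) Let $v\in\mathcal B$ and $\gamma>0$. There is $\delta>0$ such that, whenever $\langle\|\mathbf R^{(v)}\|\rangle_v+\epsilon+n^{-1}\le\delta$, every $L=\sum_{a\in\mathcal B\setminus\{v\}}c_aW_{av}$ satisfies*

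$$
E_Q[L^2/Z]\le(1+2\gamma)E_QL^2.
$$

*Proof.* (i) Let $k_u=E_{x_v}\langle(1+g_{uv})^{-1}\rangle_v$, a function of the observation at $\{u,v\}$. Two applications of Jensen's inequality give $1/Z\le\prod_uk_u$. From (B.2) and the identity $(1+g)^{-1}=1-g+g^2/(1+g)$,

$$
k_u\le C,\qquad E_Qk_u\le1+C/n,\qquad E_Q(k_u-1)^2\le C/n. \tag{B.6}
$$

For a constant $a$ and a centered function $\psi$ of that observation, $|E_Q[k_u\psi]|\le(CE_Q\psi^2/n)^{1/2}$. Therefore

$$
E_Q[k_u(a+\psi)^2]\le(1+C/n)(a^2+CE_Q\psi^2).
$$

Inequalities between positive semidefinite forms are preserved by tensor products. Tensorizing over the at most $2n$ nodes $u$ proves (i).

(ii) Put $\chi=Z^{-1}1\{Z<(1+\gamma)^{-1}\}$, so that $1/Z\le1+\gamma+\chi$. Expand $L^2$ and apply Bessel's inequality to the orthonormal family $W_{av}W_{bv}$, $a<b$. This gives

$$
E_Q[L^2\chi]\le\|c\|^2\Big\{\max_aE_Q[W_{av}^2\chi]+2(E_Q\chi^2)^{1/2}\Big\}\le3\|c\|^2\max_{a,y}E_Q[\chi^2\mid X_{av}=y]^{1/2}.
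$$

By (B.6), $E_Qk_u^4\le1+C/n$, so $E_Q[Z^{-4}\mid X_{av}=y]\le C$. By Cauchy–Schwarz and Chebyshev, it now suffices to make $E_Q[(Z-1)^2\mid X_{av}=y]$ small.

Since $E_Fx=0$, we have $E_Q[Z\mid X_{av}=y]=1$. Also,

$$
E_Q[Z^2\mid X_{av}=y]=E_{x_v,x_v'}\Big\langle(1+g_{av})(1+g_{av}')\prod_{u\ne a,v}(1+E_Q[g_{uv}g_{uv}'])\Big\rangle_v .
$$

The last product equals $\exp\{x_v^T\Lambda\mathbf R^{(v)}\Lambda x_v'+O(\epsilon+n^{-1})\}$. The factor before it is bounded and has mean one. So the conditional variance of $Z$ is at most $C\delta$, uniformly in $a$ and $y$. ∎

### B.4 A qualitative bound

The next lemma is the only place where Condition 2(iii) is used.

**Lemma 3.** *For each $\delta>0$ there is $c>0$ with the following property. If $m\le cn$, every randomized estimator $(\hat x_a)_{a\in\mathcal B}$ based on $\mathcal G_m$, with $\|\hat x_a\|\le\kappa$, satisfies*

$$
P\Big(\Big\|n^{-1}\sum_ax_a\hat x_a^T\Big\|>\delta\Big)\le e^{-cn}.
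$$

*Proof.* *Step 1: the likelihood ratio is subexponential.* Let $\mathcal L$ be the likelihood ratio of the enlarged background in Condition 2(iii) with respect to the Erdős–Rényi law. Generate its edges from independent uniform variables. At time $v$, reveal the membership of $v$ and the uniform variables joining $v$ to earlier nodes.

We have $\log\mathcal L=\log\mathcal L^{(v)}+\log Z$. Here $\mathcal L^{(v)}$ does not involve node $v$, and $Z$ is the predictive density of its row. Given all memberships and all uniform variables away from $v$, (B.2) and (B.6) yield $E[Z+Z^{-1}]\le C$. So the Doob increments $d_v$ of $\log\mathcal L$ satisfy $E[e^{|d_v|}\mid\text{past}]\le C$. Since $E\log\mathcal L=o(n)$, the martingale Bernstein inequality gives

$$
P(\log\mathcal L>\gamma n)\le e^{-c(\gamma)n}\qquad\text{for every }\gamma>0. \tag{B.7}
$$

*Step 2: estimators that use only the background.* Fix $l$ and put $b=n^{-1}\sum_ax_a\hat x_a(l)$. For each of the at least $\eta n$ additional nodes $i$, let

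$$
J_i=n^{-1}\sum_{a\ne a'}\hat x_a(l)\hat x_{a'}(l)W_{ia}W_{ia'}.
$$

Given the original background and $\hat x$, the $J_i$ are i.i.d. with bounded second moments under both laws. Their mean is $0$ under the Erdős–Rényi law and $\|\Lambda b\|^2+O(1/n)$ under the model.

On the event $\|b\|>\delta$, the gap between these means is bounded below, because $\Lambda$ is invertible. It remains so after truncating the $J_i$ at a large constant. By Hoeffding's inequality, thresholding their average gives a test with Erdős–Rényi rejection probability at most $e^{-c_1n}$. Its rejection probability under the model is at least $\frac12P(\|b\|>\delta)$. Consequently,

$$
\tfrac12P(\|b\|>\delta)\le P(\mathcal L>e^{c_1n/2})+e^{-c_1n/2},
$$

which is exponentially small by (B.7). A union bound over $l$ completes this case.

*Step 3: general estimators.* Replace all observations at the group by independent draws from $Q$. The estimator is then covered by Step 2. Given the memberships, the likelihood ratio of the replaced observations has second moment at most $(1+C/n)^{2mn}\le e^{Cm}$. Cauchy–Schwarz transfers the exponential bound when $m/n$ is small enough. ∎

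The true memberships and a posterior sample have the same joint law as two posterior samples. Hence, for $m\le cn$, both $E\langle1\{\|\mathbf R\|>\delta\}\rangle$ and $P(\langle\|\mathbf R^{(v)}\|\rangle_v>\delta)$ are exponentially small.

### B.5 The graded bound

**Lemma 4.** *Let $\Psi$ be a positive kernel not involving node $v$.*

*(i) If $v\in\mathcal M$, then*

$$
E\langle x_v^1(k)x_v'^1(k)\Psi\rangle\le C\rho^4E\langle|\Psi|\,\Omega_r\rangle.
$$

*(ii) There is $\tau<1$ such that, for $v\in\mathcal B$ and $m\le cn$,*

$$
\begin{aligned}
E\langle x_v(k)x_v'(k)\Psi\rangle\le{}&\tau E\langle\Psi R_k^{\mathcal B}\rangle+CE\langle\Psi(R_k-R_k^{\mathcal B})\rangle+Ce^{-cn}\sup|\Psi|\\
&+\sum_{s\ge2}\frac{C^s}{s!}\sum_{l:\ \sum_iw(l_i)\ge w(k)}E\langle\Psi R_{l_1}\cdots R_{l_s}\rangle.
\end{aligned}
$$

*Proof.* Apply (B.4) with $f=x_v^1(k)$ to each term $\Phi(x)\Phi(x')$ of $\Psi$. By (B.3) and positivity, we may restore node $v$ on the right of (B.5) after taking expectations.

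(i) Since $f$ is centered, $\mathfrak m(l,\beta)=0$ unless some $\beta_i=1$. By (B.1), this forces $w(l_i)\ge r$. Moreover $|\mathfrak m|\le C^s\rho^2$, because $\|x_v^1\|\le C\rho$. Apply Lemma 2(i) and (B.5), and bound the other overlaps by $C$.

(ii) Here $N_0=0$. Since $E_Fxx^T=I$, the part of $N_1$ coming from background edges is

$$
L=\lambda_kn^{-1/2}\sum_{a\in\mathcal B\setminus\{v\}}W_{av}\langle\Phi x_a(k)\rangle_v .
$$

Choose $\gamma>0$ with $\tau=(1+\gamma)(1+2\gamma)\|\Lambda\|^2<1$, and use

$$
N^2\le(1+\gamma)L^2+(1+\gamma^{-1})(N-L)^2.
$$

By Lemma 3, Lemma 2(ii) applies to $L$ outside an exponentially unlikely event. This gives the first term. On that event, Lemma 2(i) gives the third term.

For $N-L$, use Lemma 2(i) and (B.5). Its linear part involves only group nodes and the coordinate $k$, which gives the second term. The last line of (B.1) gives the restriction in the final sum. ∎

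Write $\|\cdot\|_q$ for the $L^q$ norm under $E\langle\cdot\rangle$.

**Proposition 2.** *Let $1\le j\le r$, possibly with $j=\infty$, and let $q\ge2$ be even. There are $c,C>0$, depending also on $j$ and $q$, such that for $m\le cn$,*

$$
\|\Omega_j\|_q\le C(\epsilon^j+n^{-1/2}).
$$

*Proof.* For finite $j$ we use induction on $j$, simultaneously for all $q$. The cases $j=1$ and $j=\infty$ will not need the induction hypothesis.

Put $y=\|\Omega_j\|_q+n^{-1/2}$ and $e=\epsilon^j+n^{-1/2}$. Fix $k$ with $w(k)\ge j$, and let $\Psi=R_k^{q-1}$. Then

$$
\|R_k\|_q^q=E\langle\Psi R_k^{\mathcal B}\rangle+E\langle\Psi R_k^{\mathcal M}\rangle+\epsilon\mu(k)^2E\langle\Psi\rangle=:I_1+I_2+I_3 .
$$

By (B.1), $I_3\le Cey^{q-1}$.

In the summand of $I_1$ or $I_2$ belonging to node $v$, replace $\Psi$ by $\Psi^{(v)}=(R_k^{(v)})^{q-1}$. Since $|R_k-R_k^{(v)}|\le C/n$ and $y\ge n^{-1/2}$, the total error is at most $Cn^{-1}y^{q-2}\le Cey^{q-1}$. Lemma 4(i) and $\Omega_r\le\Omega_j$ now give

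$$
I_2\le C\epsilon y^q+Cey^{q-1}.
$$

Next apply Lemma 4(ii). The kernel $\Psi-\Psi^{(v)}$ is positive, so $\Psi$ may be restored on the right. Exponentially small terms are at most $ey^{q-1}$ for large $n$. Thus

$$
(1-\tau)I_1\le C(I_2+I_3)+Cey^{q-1}+\sum_{s\ge2}\frac{C^s}{s!}\sum_{\sum_iw(l_i)\ge j}E\langle\Psi R_{l_1}\cdots R_{l_s}\rangle.
$$

The terms of the last sum are of two kinds.

- *Some $w(l_i)\ge j$.* The product of overlaps is at most $C^s\Omega_j\Omega_1$ in absolute value, and $\Omega_1\le\|\mathbf R\|+C\epsilon$. By Lemma 3, the term is at most $C^s\{(\delta+\epsilon)y^q+ey^{q-1}\}$ for any fixed $\delta>0$, once $m/n$ is small enough.
- *All $w(l_i)<j$.* Then $1<j<\infty$. Select at most $j$ of the factors whose grades sum to at least $j$, and bound the others by $C$. Hölder's inequality and the induction hypothesis with exponent $qj$ bound the term by $C^sey^{q-1}$.

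Summing over $s$ and $k$, we obtain

$$
y^q\le C(\delta+\epsilon)y^q+Cey^{q-1},
$$

where the first constant does not depend on $\delta$. Choose $\delta$, and then the upper bound on $\epsilon$, small enough. It follows that $y\le Ce$. ∎

## C. Proofs of Theorem 3, Corollary 1 and Proposition 1

### C.1 Proof of Theorem 3

We start with part (ii), revealing the colors one group node at a time.

Consider the data $\mathcal G_v$ for $v\in\{1,\dots,m\}$. Let $Z$ be the predictive density of the row of $v$ under $P_\rho$, as in Section B.3. Let $g^0_{uv}$ be $g_{uv}$ with $x_v$ replaced by $\mu$, and put

$$
Z^0=\Big\langle\prod_{u\ne v}(1+g^0_{uv})\Big\rangle_v,\qquad \widetilde Z=\Big\langle\prod_{u\in\mathcal B}(1+g^0_{uv})\Big\rangle_v .
$$

The density $\widetilde Z$ gives the shadows of the row the same law as $Z$ does. It then colors them independently, exactly as the null does. Since $\mathcal G_0$ has the same law under both hypotheses, data processing and the chain rule give

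$$
\mathrm{KL}(P_\rho\|P_0)\le\sum_{v=1}^mE\,E_Q\Big[Z\log\frac Z{\widetilde Z}\Big]\le\sum_{v=1}^mE\,E_Q\Big[\frac{(Z-\widetilde Z)^2}{\widetilde Z}\Big]. \tag{C.1}
$$

Lemma 2(i) applies with denominator $\widetilde Z$. We treat $Z-Z^0$ and $Z^0-\widetilde Z$ separately.

The difference $Z-Z^0$ is the expansion with $f=\Phi=1$, restricted to $\beta\ne0$. Since $x_v^1$ is centered, a nonzero term has at least two indices with $\beta_i=1$. Both have $w(l_i)\ge r$, and $|\mathfrak m|\le C^s\rho^2$. By (B.5), (B.3) and Proposition 2,

$$
E\,E_Q[(Z-Z^0)^2/\widetilde Z]\le C\rho^4\|\Omega_r\|_2^2\le C\rho^4(\epsilon^{2r}+n^{-1}). \tag{C.2}
$$

For $u\in\mathcal M$, $g_{uv}^0$ is a multiple of $\mu^T\Lambda x_u^1$. This vanishes when $r\ge2$ by (B.1), and then $Z^0=\widetilde Z$.

When $r=1$, each term of $Z^0-\widetilde Z$ contains such a factor. The same bounds then give

$$
E\,E_Q[(Z^0-\widetilde Z)^2/\widetilde Z]\le\sum_{s\ge1}\frac{C^s}{s!}\sum_lE\langle R^{\mathcal M}_{l_1}R_{l_2}\cdots R_{l_s}\rangle.
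$$

Expand $R^{\mathcal M}_{l_1}$ over $u\in\mathcal M$. Deleting node $u$ from the other factors changes their product by at most $C^s/n$. Lemma 4(i) and Proposition 2 therefore bound the right side by

$$
C\epsilon(\rho^4\|\Omega_1\|_2+n^{-1})\le C(\rho^4\epsilon^2+n^{-1}). \tag{C.3}
$$

Inserting (C.2) and (C.3) into (C.1) proves part (ii).

For part (i), let $x$ instead be the coordinates of $\pi$ in an orthonormal eigenbasis of $A$, and let $\Lambda$ hold the eigenvalues of $A$. Define $R_l$ by the same sum over $u$ and $\alpha$. The construction of Section B.2, formulas (B.2)–(B.5) and Lemma 2(i) use only Condition 1. The proof of Lemma 4(i) holds with $\Omega_r$ replaced by $C$. Bounding every overlap by $C$ in (C.2) and (C.3) gives $C(\rho^4+n^{-1})$ for each of the $m$ terms in (C.1). ∎

### C.2 Proof of Corollary 1

If (1) holds, Theorem 2(i) with $\alpha$ tending to zero slowly gives a consistent test. Otherwise, Theorem 3 bounds the divergence along a subsequence. By the Bretagnolle–Huber inequality, the two errors then sum to at least $\frac12e^{-\mathrm{KL}}$, which is bounded away from zero. If the left side of (1) tends to zero, so does the divergence, and Pinsker's inequality gives the bound on the power.

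In part (ii), necessity follows by comparing $\rho=0$ with $\rho=c_{2n}$. For sufficiency, note that $mc_{2n}^4\epsilon^{2r}\to\infty$ implies $m\to\infty$ and $n\epsilon^r\to\infty$. So (A.2) holds along every sequence of values of $\rho$. Reject when $\sigma^{-2}U>a_n(c_{1n}^2+c_{2n}^2)/2$. Both errors tend to zero, because $a_n(c_{2n}^2-c_{1n}^2)\gg\sqrt m$ and $\limsup c_{1n}/c_{2n}<1$. ∎

### C.3 Proof of Proposition 1

Choose $\eta>0$ with $(1+\eta)\kappa^4\|\Lambda\|^2<1$, and let $n_1=\lceil(1+\eta)n\rceil$. Let $x_a,x_a'$, $a\le n_1$, be independent samples from $F$ in the coordinates (3). Put $S=\sum_ax_ax_a'^T$. The likelihood ratio of the $n_1$-node background satisfies

$$
E_Q\mathcal L^2=E\prod_{a<b}\Big\{1+\frac{(x_a^T\Lambda x_b)(x_a'^T\Lambda x_b')}{n}\Big\}\le CE\exp\Big(\frac{\|\Lambda\|^2\|S\|_F^2}{2n}\Big).
$$

By Hoeffding's lemma, $E\exp\{\mathrm{tr}(Y^TS)\}\le\exp(n_1\kappa^4\|Y\|_F^2/2)$ for every matrix $Y$. Linearize the square with a standard Gaussian matrix $\Xi$. The right side is then at most

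$$
CE\exp\Big(\frac{n_1\kappa^4\|\Lambda\|^2}{2n}\|\Xi\|_F^2\Big)=O(1).
$$

This proves Condition 2(iii) and contiguity. Finally, $\kappa\ge1$ by (3), so $\|\Lambda\|<1$. ∎
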